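# Optimal Inference for Dyadic Data with Spatially Dependent Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short a uniformly valid confidence interval can be in the spatial dyadic regression of Hounyo, Lin and Song (2026). Orthogonality at every displacement between nodes overidentifies this model, and least squares can be arbitrarily inefficient even with bounded data and one-dependent nodes. We derive the local minimax bound at nondegenerate laws with nonsingular dyad noise and a locally approximable node field. Such fields include finite-range fields and Gaussian fields with a smooth positive spectrum. At degenerate laws, uniform validity rules out the pointwise length $1/n$. With $p$ score moments and mixing exponent $\mathfrak d$ in dimension $\nu$, the lower bound has order $n^{-(1-1/p)\mathfrak d/(\mathfrak d+\nu)}$. Given $p$ and $\mathfrak d$, one uniformly valid interval attains the first bound exactly and the second up to an arbitrarily slowly diverging factor.

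## 1 Introduction

A complete sample of trade or commuting flows among $n$ locations has $n(n-1)/2$ observations, of which only $O(n)$ join neighbors. Least squares gives these short-distance flows a vanishing share of the weight. When local conditions are spatially dependent, however, sampling uncertainty is typically governed by the $n$ locations. The flows between neighbors can then be as informative as all the others together.

Hounyo, Lin and Song (2026), henceforth HLS, study dyadic regression with a mixing field of latent node variables. OLS converges at rate $\sqrt n$ when the node projection of the score is nondegenerate, and at rate $n$ when it vanishes. Their max jackknife–subsampling (MJS) interval is centered at OLS and is pointwise valid in both regimes. This paper determines how far its length can be improved, and what is lost by requiring uniform coverage.

The first contribution is an efficiency bound for the nondegenerate case. The regression condition $E[x_{ij}u_{ij}]=0$ appears to identify the coefficient exactly. Under spatial dependence, it is a separate restriction for each displacement $j-i$. These restrictions define a matrix $V_*$ no larger than the OLS variance. Under nonsingular dyad noise and a local approximation condition on the node field, no estimator has local minimax risk below that of $N(0,V_*)$. Procedures that discard dyads shorter than any diverging cutoff cannot improve on OLS. In an additive random-effects design, $V_*$ has a closed form and can be an arbitrarily small fraction of the OLS variance.

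The second contribution concerns degeneracy. Over a class with fixed mixing and moment bounds, no uniformly valid interval has length of order $1/n$ at any interior law. The lower bound on length is $n^{-\kappa}$, with an explicit $\kappa<1$. In the degenerate Gaussian case of HLS, the coverage of MJS tends to zero along a contiguous sequence in the class.

The third contribution is one interval that has uniform coverage and matches both bounds. It attains the exact constant in the first case. In the second, it attains the rate up to an arbitrarily slowly diverging factor, using the known moment and mixing exponents.

The closest studies are HLS and Jochmans (2026), who treats the sample mean with ordered dependent nodes. Both develop inference for a given estimator. With independent row and column effects, Menzel (2021) shows that the limit distribution cannot be estimated uniformly, and Davezies et al. (2025) and Le Minh (2026) give conditions for uniform inference. Our degenerate bound uses the contamination idea of Bahadur and Savage (1956) and a two-point argument as in Low (1997). Spatial clustering of the contamination determines the exponent.

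The efficiency analysis builds on moment bounds (Hansen, 1982, 1985; Chamberlain, 1987; Carrasco and Florens, 2014) and spatial GMM (Conley, 1999). Greenwood and Wefelmeyer (1999) and Janžura (2014) study efficiency for observed Gibbs fields. Our field is latent and need not be Gibbsian. There is also a difficulty specific to dyads. The least favorable alternative must change the noise of short-distance dyads by order $n^{-1/2}$, although one function generates all dyads and $n^2$ observations are available to detect changes in it. We resolve this by placing rare pointers to neighbors inside the latent node variables.

Section 2 sets out the model and defines $V_*$. Section 3 constructs the interval, Section 4 states the bounds and their attainment, and Section 5 concludes. Proofs are in the appendices.

## 2 Dyadic Model and Short-Distance Moments

### 2.1 Model and uniform coverage

Identify nodes with sites of $\mathbb Z^\nu$, $\nu\in\{1,2\}$. The observation region $\Lambda_n$ is a rectangle with $n$ sites and bounded side ratios. For each of its $M_n=n(n-1)/2$ unordered pairs we observe $(y_{ij},x_{ij})$, where

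$$y_{ij}=x_{ij}^\top\beta+u_{ij},\qquad s_{ij}=x_{ij}u_{ij}.$$

The first coordinate of $x_{ij}\in\mathbb R^K$ is one. The target is $\theta=a^\top\beta$ for a fixed $a\ne0$. Fix $C_0<\infty$, $p>4$ and $\mathfrak d$ such that $\tau:=\mathfrak d(1-4/p)>8\nu$.

**Assumption 1 (Representation).** $(x_{ij},u_{ij})=w(Z_i,Z_j,U_{ij})$, where $w$ is measurable and symmetric in its node arguments. The $Z_i$ take values in a standard Borel space. The $U_{ij}$ are i.i.d. uniform on $[0,1]$ over unordered pairs and independent of $Z$.

**Assumption 2 (Mixing).** The field $Z$ is stationary. For finite disjoint $A,B\subset\mathbb Z^\nu$, the total variation distance between the law of $(Z_A,Z_B)$ and the product of its marginals is at most $C_0|A||B|\{1+\operatorname{dist}(A,B)\}^{-\mathfrak d}$.

Let $E_\perp$ denote expectation when the two node variables are drawn independently from their marginal law, and put $Q=E_\perp[x_{ij}x_{ij}^\top]$.

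**Assumption 3 (Moments).** For all $i\ne j$, $Es_{ij}=0$, $E|x_{ij}|^{2p}\le C_0$ and $E|s_{ij}|^p\le C_0$. Also, $\lambda_{\min}(Q)\ge1/C_0$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Call $P$ *interior* if it satisfies them with a constant smaller than $C_0$. These are the first three assumptions of HLS, with $p=4(\lambda+\delta)$ in their notation, except that we bound $E|s_{ij}|^p$ in place of $E|u_{ij}|^{2p}$. Each of their laws is interior for sufficiently large $C_0$.

Fix $\alpha\in(0,1/2)$ and let $z$ be the $1-\alpha/2$ standard normal quantile. An interval $\mathcal C_n$, with length $|\mathcal C_n|$, is *honest* if

$$\liminf_n P_n\{\theta(P_n)\in\mathcal C_n\}\ge1-\alpha\tag{1}$$

for every sequence $(P_n)$ in $\mathcal P$. Let $\mathcal N(P)$ contain the sequences in $\mathcal P$ whose sample laws are contiguous to those under $P$. An interval is *locally valid at* $P$ if (1) holds on $\mathcal N(P)$. Our lower bounds need only this weaker property.

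### 2.2 Score decomposition and the variance bound

As in HLS, write $s_{ij}=\gamma_i+\gamma_j+\xi_{ij}+\zeta_{ij}$, where

$$\gamma_i=E_\perp[s_{ij}\mid Z_i],\qquad \zeta_{ij}=s_{ij}-E[s_{ij}\mid Z_i,Z_j].$$

All components are centered, and $E_\perp[\xi_{ij}\mid Z_i]=0$. Given $Z$, the $\zeta_{ij}$ are independent and centered.

Let $T^k$ shift all site indices by $k$, and denote long-run covariance by

$$\langle f,g\rangle=\sum_{k\in\mathbb Z^\nu}\operatorname{Cov}(f,T^kg).$$

With $\Omega_\gamma=\langle\gamma_0,\gamma_0\rangle$, the asymptotic variance of OLS is $V_\gamma=4Q^{-1}\Omega_\gamma Q^{-1}$.

Let $\mathcal H$ be the set of lexicographically positive displacements, and $\mathcal H_H=\{h\in\mathcal H:|h|\le H\}$. Define $Q_h=E[x_{0h}x_{0h}^\top]$ and $\Gamma_h=E[\zeta_{0h}\zeta_{0h}^\top]$.

**Assumption 4 (Nondegeneracy).** $\Omega_\gamma>0$ and $\inf_{h\in\mathcal H}\lambda_{\min}(\Gamma_h)>0$.

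The average score at displacement $h$, minus the average over all dyads, has mean zero. Its leading term is an average of $\xi_{i,i+h}+\zeta_{i,i+h}$. Stack these moments below the OLS moment:

$$m_i=\begin{pmatrix}2\gamma_i\\(\xi_{i,i+h}+\zeta_{i,i+h})_{h\in\mathcal H_H}\end{pmatrix},\qquad D_H=\begin{pmatrix}Q\\(Q_h-Q)_{h\in\mathcal H_H}\end{pmatrix}.$$

Set $\Sigma_H=\langle m_0,m_0\rangle$ and $V_H=(D_H^\top\Sigma_H^{-1}D_H)^{-1}$. For a conformable vector $\mu$,

$$\mu^\top\Sigma_H\mu=\langle\phi_\mu,\phi_\mu\rangle+\sum_{h\in\mathcal H_H}\mu_h^\top\Gamma_h\mu_h,\qquad \phi_\mu=2\mu_0^\top\gamma_0+\sum_{h\in\mathcal H_H}\mu_h^\top\xi_{0h}.\tag{2}$$

**Proposition 1 (Limiting variance).** *Under Assumptions 1–4, $V_H$ decreases from $V_0=V_\gamma$ to a positive definite limit $V_*$. Moreover, $V_*=V_\gamma$ if and only if*

$$Q_h-Q=\tfrac12\langle\xi_{0h},\gamma_0\rangle\Omega_\gamma^{-1}Q\qquad\text{for all }h\in\mathcal H.\tag{3}$$

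Condition (3) is a redundancy condition in the sense of Breusch et al. (1999). Both sides vanish for independent nodes, and also in the nondegenerate simulation design of HLS.

### 2.3 Why short-distance dyads matter

Condition (3) can fail in the simplest random-effects model.

**Example 1.** Let $x_{ij}=(1,X_i+X_j)^\top$ and $u_{ij}=W_i+W_j+\sigma\epsilon_{ij}$, with $\sigma>0$. The $X_i$ and $\epsilon_{ij}$ are independent fair signs. The field $W$ is independent of them, satisfies Assumption 2, and has mean zero, variance one and all moments finite. Its spectral density $g$, relative to normalized Lebesgue measure on the torus, satisfies $g(0)>0$.

**Proposition 2 (Efficiency loss of OLS).** *In Example 1, the slope entry of $V_\gamma$ is one and that of $V_*$ is*

$$\left\{\int\frac1{g+\sigma^2}\right\}^{-1}-\sigma^2.\tag{4}$$

*This is below one unless $W$ is spatially uncorrelated. If $W_i$ is the normalized sum of independent signs at site $i$ and its right neighbor, (4) equals $\sigma\sqrt{2+\sigma^2}-\sigma^2$.*

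The last design is bounded and one-dependent. The relative efficiency of OLS is $\sqrt3-1$ at $\sigma=1$ and $1/2$ at $\sigma=1/2$, and it tends to zero with $\sigma$. The gain arises because short-distance dyads supply the moments $X_iW_{i+h}+X_{i+h}W_i$ used by generalized least squares, even though $W$ is unobserved.

## 3 Efficient Estimation and an Honest Interval

Choose $H\to\infty$ with $H\le\log n$, and let $L=n^{1/(4\nu)}$. Let $\Lambda^\circ$ contain the $n_\circ$ sites whose radius-$H$ neighborhoods lie in $\Lambda_n$. With $s_{ij}(b)=x_{ij}(y_{ij}-x_{ij}^\top b)$, let $\bar g(b)$ stack

$$\bar g_0(b)=\frac1{M_n}\sum_{i<j}s_{ij}(b),\qquad \bar g_h(b)=\frac1{n_\circ}\sum_{i\in\Lambda^\circ}s_{i,i+h}(b)-\bar g_0(b),\quad h\in\mathcal H_H.$$

Denote its constant derivative by $-\widehat D$. Let $\widehat\beta$ be OLS, $\widehat s_{ij}=s_{ij}(\widehat\beta)$, and $\widehat\gamma_i=(n-1)^{-1}\sum_{j\ne i}\widehat s_{ij}$. Let $\widehat m_i$ stack $2\widehat\gamma_i$ and the vectors $\widehat s_{i,i+h}-\widehat\gamma_i-\widehat\gamma_{i+h}$. Using the Wendland kernel $\mathsf k(u)=(1-u)_+^4(4u+1)$, define

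$$\widehat\Sigma=\frac1{n_\circ}\sum_{i,j\in\Lambda^\circ}\mathsf k(|i-j|/L)\,\widehat m_i\widehat m_j^\top,\qquad \widehat V=(\widehat D^\top\widehat\Sigma^{-1}\widehat D)^{-1},$$

$$\widetilde\beta=\widehat\beta+\widehat V\widehat D^\top\widehat\Sigma^{-1}\bar g(\widehat\beta).$$

Generalized inverses are used for singular matrices.

Near degeneracy we use a different radius. Put

$$\pi_n=n^{-\mathfrak d/(\mathfrak d+\nu)},\qquad \kappa=\Bigl(1-\frac1p\Bigr)\frac{\mathfrak d}{\mathfrak d+\nu},\qquad \widehat\omega^2=\frac1n\sum_{i\in\Lambda_n}|\widehat\gamma_i|^2.$$

For any deterministic $k_n\to\infty$, the proposed interval is

$$\mathcal C_n^*=\begin{cases}a^\top\widetilde\beta\pm z\,(a^\top\widehat Va/n)^{1/2},&\lambda_{\min}(\widehat\Sigma)\ge1/\log n,\\ a^\top\widehat\beta\pm k_n\bigl(\pi_n^{1/2}\widehat\omega+n^{-\kappa}\bigr),&\text{otherwise.}\end{cases}\tag{5}$$

The first branch does not use $p$ or $\mathfrak d$. Neither branch uses $C_0$.

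## 4 Asymptotic Optimality

### 4.1 The nondegenerate case

The following condition is imposed only on the law at which the efficiency bound is evaluated.

**Assumption 5 (Local approximation).** The field $Z$ can be realized together with a stationary standard Borel field $\varepsilon$ whose restrictions to sets more than some $r_0$ apart are independent. There are measurable $g_r$ such that $Z_i^{(r)}=g_r(\varepsilon_{i+j}:|j|\le r)$ satisfies $\sup_iP(Z_i^{(r)}\ne Z_i)=O(r^{-k})$ for every $k$.

Every finite-range field qualifies, with $\varepsilon=Z$. So does every Gaussian field with a smooth positive spectral density (Lemma 6). The condition is preserved by sitewise transformations and independent products, so it covers the node fields simulated by HLS.

**Theorem 1 (Efficiency bound).** *Let $P$ be interior and satisfy Assumptions 4 and 5. Write $v_*=a^\top V_*a$ and let $G\sim N(0,1)$.*

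*(i) For every estimator sequence $\widehat\theta_n$ and every bounded, nondecreasing, left-continuous loss $\ell\ge0$,*

$$\sup_{(P_n)\in\mathcal N(P)}\liminf_n E_{P_n}\ell\bigl(\sqrt n\,|\widehat\theta_n-\theta(P_n)|\bigr)\ge E\ell\bigl(\sqrt{v_*}\,|G|\bigr).$$

*(ii) If $\mathcal C_n$ is locally valid at $P$ and $P(\sqrt n|\mathcal C_n|\le l)\to1$, then $l\ge2z\sqrt{v_*}$.*

*(iii) For procedures that use only dyads with $|i-j|>H_n$, where $H_n\to\infty$ is deterministic, (i) and (ii) hold with $a^\top V_\gamma a$ in place of $v_*$.*

By part (iii), any improvement over OLS requires short-distance dyads. A researcher who doubts orthogonality for such pairs and discards them cannot beat the OLS variance.

### 4.2 The degenerate case

**Theorem 2 (Cost of uniformity).** *Let $P$ be interior.*

*(i) If $\mathcal C_n$ is locally valid at $P$, then for every positive $\eta_n\to0$,*

$$\liminf_nP\bigl(|\mathcal C_n|\ge\eta_nn^{-\kappa}\bigr)\ge1-2\alpha.$$

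*(ii) If both endpoints of $\mathcal C_n$ are $\theta(P)+O_p(1/n)$ under $P$, its coverage tends to zero along some sequence in $\mathcal N(P)$.*

The theorem is informative when $\gamma_i=0$. The proof of Theorem 4 in HLS shows that MJS satisfies the premise of (ii) in their degenerate Gaussian case. Their pointwise guarantee therefore cannot be made uniform. The sequence in (ii) preserves boundedness of the data, so this failure does not depend on heavy tails.

### 4.3 Attainment

**Theorem 3 (Coverage and length).**

*(i) The interval $\mathcal C_n^*$ is honest over $\mathcal P$.*

*(ii) If $P\in\mathcal P$ satisfies Assumption 4, then along every sequence in $\mathcal N(P)$,*

$$\sqrt n\{\widetilde\beta-\beta(P_n)\}\Rightarrow N(0,V_*),\qquad \sqrt n|\mathcal C_n^*|\to^P2z\sqrt{a^\top V_*a},$$

*and coverage tends to $1-\alpha$.*

*(iii) If $P\in\mathcal P$ has $\gamma_i=0$ almost surely, then $|\mathcal C_n^*|=O_p(k_nn^{-\kappa})$.*

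Parts (i) and (ii) of Theorem 1 are thus sharp. In the nondegenerate case of HLS, the MJS length is asymptotic to $2z(a^\top V_\gamma a/n)^{1/2}$. Under Theorem 1's conditions, it can be multiplied by $(a^\top V_*a/a^\top V_\gamma a)^{1/2}$ and by no smaller factor. Part (iii) of Theorem 3 shows that the exponent $\kappa$ is sharp. It covers Gaussian and non-Gaussian degeneracy and needs no expansion of $\xi_{ij}$.

## 5 Conclusion

Measured against honest inference, MJS can be too long at nondegenerate laws and is too short in the degenerate Gaussian case. Interval (5) corrects both features. The results have three limits. The efficiency bound is proved under Assumption 5, not at every mixing law. The bounds refer to the full class $\mathcal P$, in which the latent space is unrestricted. Node fixed effects are not covered.

## Appendix A: Proofs of Main Theorems

We write $\widetilde O(b_n)$ for a quantity that is $O(b_nn^\epsilon)$ for every $\epsilon>0$, and similarly $\widetilde O_p$. The lemmas are in Appendix C.

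### A.1 Proof of Theorem 1

We construct a locally asymptotically normal family inside $\mathcal P$. Constants may depend on $P$ and on the fixed choices below, but not on $n$ or $h$. Take $(Z,\varepsilon)$ independent of the dyad shocks. By Borel–Cantelli, $Z$ is a shift-equivariant function of $\varepsilon$.

*Step 1: Define the space of node perturbations.* Let $f(Z_0,Z_h)$ have a bounded fourth moment. Evaluate $f$ at $(Z_0^{(r)},Z_h^{(r)})$ and replace values larger than $r^k$ in modulus by zero. Assumption 5 and Hölder's inequality give, for every $k$ and uniformly in $h$,

$$\bigl\|f-E[f\mid\varepsilon_j:\operatorname{dist}(j,\{0,h\})\le r]\bigr\|_2=O(r^{-k}).\tag{6}$$

Consider the centered square-integrable functions $f$ of $\varepsilon$ for which $f_r=E[f\mid\varepsilon_j:|j|\le r]$ satisfies $\|f-f_r\|_2=O(r^{-k})$ for every $k$. Let $\mathbb H$ be their Hilbert space completion under $\langle\cdot,\cdot\rangle$. By (6), it contains the coordinates of $\gamma_0$ and $\xi_{0h}$.

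A centered function $f'$ of the sites within radius $r\ge1$ satisfies $n^{-1}\operatorname{Var}(\sum_{k\in\Lambda_n}T^kf')\le Cr^\nu\|f'\|_2^2$. Applying this to $f_{r+1}-f_r$ and using Minkowski's inequality shows that $f_r\to f$ in $\mathbb H$. Applying it to the truncation error of $f_r$ then shows that bounded centered functions of finitely many sites are dense in $\mathbb H$.

*Step 2: Choose a nearly least favorable direction.* For $\phi\in\mathbb H$, define

$$b(\phi)=Q^{-1}\langle2\gamma_0,\phi\rangle,\qquad e_h(\phi)=(Q_h-Q)b(\phi)-\langle\xi_{0h},\phi\rangle,$$

$$I(\phi)=\langle\phi,\phi\rangle+\sum_{h\in\mathcal H}e_h(\phi)^\top\Gamma_h^{-1}e_h(\phi).$$

By Lemma 2, the Gram matrices of the $\xi_{0h}$ are uniformly bounded. Together with Lemma 1(ii), this makes $\phi\mapsto(e_h(\phi))_h$ a bounded linear map into $\ell^2$. Hence $I$ is continuous.

Let $\mu=\Sigma_H^{-1}D_HV_*a$. The block rows of $\Sigma_H\mu=D_HV_*a$ give $b(\phi_\mu)=V_*a$ and $e_h(\phi_\mu)=\Gamma_h\mu_h$ for $h\in\mathcal H_H$. By (2),

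$$\langle\phi_\mu,\phi_\mu\rangle+\sum_{h\in\mathcal H_H}e_h(\phi_\mu)^\top\Gamma_h^{-1}e_h(\phi_\mu)=a^\top V_*V_H^{-1}V_*a\le v_*.$$

Take a weak subsequential limit $\phi_*$ as $H\to\infty$. Then $b(\phi_*)=V_*a$, and weak lower semicontinuity gives $0<I(\phi_*)\le v_*$.

Fix $\eta\in(0,v_*)$. By density, there is a bounded centered $\phi$, depending on the sites within some radius $r_1$, such that

$$\{a^\top b(\phi)\}^2/I(\phi)>v_*-\eta.\tag{7}$$

Write $b=b(\phi)$ and $e_h=e_h(\phi)$. The score decomposition gives

$$\langle s_{0h},\phi\rangle=Q_hb-e_h.\tag{8}$$

*Step 3: Perturb the node field.* We first build a stationary packing by cubes of side $q$, in the manner of a Rokhlin tower. Give the sites i.i.d. uniform marks, independent of everything else. Let $o(i)$ be the site with the smallest mark within sup-distance $q'$ of $i$. Put $k\in S$ if $o(\cdot)$ is constant on the cube $k+\{0,\dots,q-1\}^\nu$ and $k-o(k)\in q\mathbb Z^\nu$.

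The set $S$ is stationary and has finite range. Two selected cubes that meet belong to the same grid, so they coincide. The origin is covered whenever the smallest mark within sup-distance $q'+q$ lies within $q'-q$. Thus $\varrho=P(0\in S)$ satisfies $\varrho q^\nu\to1$ as $q'\to\infty$.

Let $J$ contain the sites of $\{0,\dots,q-1\}^\nu$ farther than $r_0+r_1$ from its complement. Set

$$\Phi=\frac1{\varrho|J|}\sum_{j\in J}T^j\phi,\qquad I_1=\varrho E\Phi^2.$$

Taking $q$ and then $q'$ large makes $I_1$ arbitrarily close to $\langle\phi,\phi\rangle$. Each $T^k\Phi$ is independent of $\varepsilon$ outside its cube. Given $S$, the variables $(T^k\Phi)_{k\in S}$ are therefore i.i.d., bounded and centered.

Fix $c\in\mathbb R$ and put $t=c/\sqrt n$. For finite $A$, let $\Pi_A=\prod(1+tT^k\Phi)$, the product being over those $k\in S$ whose cubes meet $A$. For large $n$ and functions $f$ of $\varepsilon_A$, define $E_tf=E[f\Pi_A]$. Factors whose cubes miss $A$ integrate to one, so these laws are consistent. They define a stationary field whose dependence range is bounded independently of $t$. Let $E_t$ also integrate over the unchanged dyad shocks.

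Telescoping the product gives

$$E|\Pi_A-1|\le C|t||A|.\tag{9}$$

If $|A|=\widetilde O(1)$, expanding it gives $\|\Pi_A-1\|_\infty=\widetilde O(n^{-1/2})$ and

$$E_tf=Ef+t\langle f,\phi\rangle+\widetilde O(n^{-1})E|f|,\tag{10}$$

because $\varrho\sum_kE[fT^k\Phi]=\langle f,\phi\rangle$.

*Step 4: Compute the moment defects.* A diagonal argument gives $R\to\infty$ with $R=\widetilde O(1)$ and $\sup_iP(Z_i^{(R)}\ne Z_i)=O(n^{-k})$ for every $k$. Put $\bar Z=Z^{(R)}$. Let $(\bar x_{ij},\bar u_{ij})$ equal $w(\bar Z_i,\bar Z_j,U_{ij})$ if this value satisfies $|x|^2+|xu|\le n^2$, and equal $((1,0,\dots,0)^\top,0)$ otherwise. Put $\bar y_{ij}=\bar x_{ij}^\top\beta+\bar u_{ij}$ and $\bar s_{ij}=\bar x_{ij}\bar u_{ij}$.

Under $P$, a given dyad is altered with probability $O(n^{-8})$. Hence the barred and original samples agree with probability tending to one, and

$$\|\bar s_{0h}-s_{0h}\|_2+\|\bar x_{0h}\bar x_{0h}^\top-x_{0h}x_{0h}^\top\|_2=O(n^{-2}).$$

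It follows that $\langle\bar s_{0h}-s_{0h},\phi\rangle=O(n^{-1})$. Indeed, the $O(n)$ shifts within $n^{1/\nu}$ of $\{0,h\}$ contribute $O(n^{-2})$ each. The remaining shifts contribute zero for $\bar s_{0h}$, and a total of $O(n^{-1})$ for $s_{0h}$ by (6).

Equations (8) and (10) now give, uniformly in $h$,

$$E_t\bar s_{0h}=t(Q_hb-e_h)+\widetilde O(n^{-1}),\qquad E_t[\bar x_{0h}\bar x_{0h}^\top]=Q_h+\widetilde O(n^{-1/2}).\tag{11}$$

For $|h|>3R$ and large $n$, the nodes $\bar Z_0,\bar Z_h$ are independent under $E_t$, so the left sides do not depend on $h$. Let $\beta_{n,c}$ be the population regression coefficient at these displacements. Letting $|h|\to\infty$ in (11) gives

$$\beta_{n,c}=\beta+tb+\widetilde O(n^{-1}).\tag{12}$$

Put $s'_{ij}=\bar x_{ij}(\bar y_{ij}-\bar x_{ij}^\top\beta_{n,c})$. The defects $\delta_h=E_ts'_{0h}$ vanish for $|h|>3R$. Otherwise they equal $-te_h+\widetilde O(n^{-1})$.

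*Step 5: Remove the defects with latent pointers.* Regard $s=xu$ as a function of two node values and a shock. For a constant $B$, define the bounded symmetric function

$$\psi=s\mathbf 1\{|s|\le B\}-\int_0^1s\mathbf 1\{|s|\le B\}\,dU.$$

Write $\psi_{ij}$ and $\bar\psi_{ij}$ for its values at the original and barred nodes. We have $\sup_h\|\psi_{0h}-\zeta_{0h}\|_2\le C/B$. By Assumption 4, for large $B$ the vectors

$$\rho_h=\{E[\zeta_{0h}\psi_{0h}^\top]\}^{-1}e_h$$

are square summable, and $I_2=\sum_hE(\rho_h^\top\psi_{0h})^2$ is arbitrarily close to $\sum_he_h^\top\Gamma_h^{-1}e_h$. Fix $q,q',B$ so that (7) holds with $I_1+I_2$ in place of $I(\phi)$.

Since $E_t[s'_{0h}\bar\psi_{0h}^\top]=E[\zeta_{0h}\psi_{0h}^\top]+\widetilde O(n^{-1/2})$, we may define

$$\chi_h=-\{E_t[s'_{0h}\bar\psi_{0h}^\top]\}^{-1}\delta_h=t\rho_h+\widetilde O(n^{-1}),\qquad h\in\mathcal H_{3R}.\tag{13}$$

Define a law $P_{n,c}$ as follows. Draw $\varepsilon$ from the perturbed field. Give each node an independent uniform label and one slot for each $h\in\mathcal H_{3R}$. Independently, with probability $n^{-1/4}$, slot $h$ of node $i$ holds the label of node $i+h$. Otherwise the slot is empty. The new node variable $Z_i'$ consists of $\bar Z_i$, the label and the slots.

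Given two node values, check whether exactly one of their slots holds the other node's label. If so, and that slot is $h$, apply a quantile transformation to the dyad shock that gives it the density

$$1+n^{1/4}\chi_h^\top\psi(\bar Z_i,\bar Z_j,\cdot),$$

which is positive for large $n$. Otherwise leave the shock unchanged. Generate $(\bar y_{ij},\bar x_{ij})$ from the resulting shock as in Step 4.

*Step 6: Verify that $P_{n,c}\in\mathcal P$.* The construction uses one symmetric function of $(Z_i',Z_j',U_{ij})$, so Assumption 1 holds.

Labels are almost surely distinct. After integrating out labels and slots, the transformed shocks are independent given $\varepsilon$. Their density is $1+\chi_h^\top\bar\psi_{i,i+h}$ for $h\in\mathcal H_{3R}$, and one otherwise. By (13), the score at $\beta_{n,c}$ has mean exactly zero at every displacement.

The law of a barred dyad changes by a density factor $1+o(1)$, uniformly in $h$. Truncation does not increase $|x|$ or $|s|$, and the event that a barred node differs from the original contributes $o(1)$ to their moments. With (12) and Minkowski's inequality, the moment bounds of $P$ therefore hold up to $o(1)$. Independent node draws almost surely have no pointer between them, so the new Gram matrix is $Q+o(1)$ by (11). Since $P$ is interior, Assumption 3 holds for large $n$.

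The field $Z'$ is stationary and has range at most $6R$. For every finite $A$, (9) and a union bound show that the law of $Z'_A$ is within $|A|\widetilde O(n^{-1/4})$, in total variation, of the law of $Z_A$ with independent labels and empty slots. The mixing coefficient of finite sets $A,A'$ thus increases by at most $|A||A'|\widetilde O(n^{-1/4})$. Because $\widetilde O(n^{-1/4})=o\{(1+6R)^{-\mathfrak d}\}$, Assumption 2 holds with $C_0$ for large $n$. For the remaining $n$, set $P_{n,c}=P$.

*Step 7: Expand the likelihood.* Let $A_n$ be the radius-$R$ neighborhood of $\Lambda_n$, and put

$$\mathcal L_{n,c}=\Pi_{A_n}\prod_{h\in\mathcal H_{3R}}\ \prod_{i:\,i,i+h\in\Lambda_n}(1+\chi_h^\top\bar\psi_{i,i+h}).\tag{14}$$

The definition of the barred sample does not involve $c$. Under $\mathcal L_{n,c}\,dP$, it has the sample law of $P_{n,c}$.

Under $P$, the first factor of (14) has $n\varrho\{1+o_p(1)\}$ conditionally i.i.d. terms. Its logarithm is $c\Delta_{1n}-c^2I_1/2+o_p(1)$, where $\Delta_{1n}$ is a function of $(\varepsilon,S)$ and $\Delta_{1n}\Rightarrow N(0,I_1)$.

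In the double product, $\bar\psi=\psi$ with probability tending to one. The terms $\chi_h^\top\psi_{i,i+h}$ are uniformly $O(n^{-1/2})$, and they are independent and centered given $(\varepsilon,S)$. Replacing $\chi_h$ by $t\rho_h$ produces errors whose squares sum to $\widetilde O(n^{-1})$. Let

$$\Delta_{2n}=n^{-1/2}\sum_{h,i}\rho_h^\top\psi_{i,i+h}.$$

The sum of its squared terms and its conditional variance both converge in probability to $I_2$. For each fixed $h$ this is a law of large numbers for bounded mixing variables, and $\sum_h|\rho_h|^2<\infty$ controls the tail. The conditional Lindeberg theorem gives $\Delta_{2n}\Rightarrow N(0,I_2)$, independently of the limit of $\Delta_{1n}$. Hence

$$\log\mathcal L_{n,c}=c\Delta_n-\tfrac12c^2(I_1+I_2)+o_p(1),\qquad \Delta_n\Rightarrow N(0,I_1+I_2).\tag{15}$$

In particular, $\mathcal L_{n,0}\to1$ in $L^1(P)$. By Le Cam's first lemma and Step 4, $(P_{n,c})\in\mathcal N(P)$.

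*Step 8: Conclude.* We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose a one-parameter family is locally asymptotically normal with information $I$, and $\sqrt n(\theta_{n,c}-\theta_{n,0})\to c\dot\theta$. Then every estimator sequence satisfies

$$\sup_{F\text{ finite}}\liminf_n\max_{c\in F}E_{n,c}\ell\bigl(\sqrt n|\widehat\theta_n-\theta_{n,c}|\bigr)\ge E\ell\bigl(|\dot\theta|I^{-1/2}|G|\bigr).$$

By (12) and (15), this applies with $\dot\theta=a^\top b$ and $I=I_1+I_2$, so that $\dot\theta^2/I>v_*-\eta$. Selecting a maximizing $c\in F$ for each $n$ preserves contiguity. Letting $\eta\downarrow0$ proves (i).

For (ii), apply (i) to the midpoint of $\mathcal C_n$ with $\ell(x)=\mathbf 1\{x>l/2\}$. Contiguity and local validity bound its limiting risk by $\alpha$. Thus $P(\sqrt{v_*}|G|>l/2)\le\alpha$.

For (iii), let $\phi$ instead approximate $2a^\top Q^{-1}\gamma_0$, so that $(a^\top b)^2/I_1$ approximates $a^\top V_\gamma a$. The factors in (14) with $|h|\le H_n$ concern unused dyads and integrate out. The remaining dyad factors have a product converging to one, because $\sum_{|h|>H_n}|\rho_h|^2\to0$. Thus (15) holds with $I_2=0$, and the same argument applies. ∎

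### A.2 Proof of Theorem 2

*Step 1: Add rare clusters.* Let $d=\lceil n^{1/(\mathfrak d+\nu)}\rceil$ and let $\epsilon_n\to0$ be positive. Independently of everything else, place a seed at each site with probability $\epsilon_n/n$. Let $J_i$ indicate that $i+\{0,\dots,d-1\}^\nu$ contains a seed. Then $\bar\pi=EJ_i\sim\epsilon_n\pi_n$. For $1\le\Delta\le\pi_n^{-1/p}$, define $P_n$ by the node variables $(Z_i,J_i)$ and the outcomes

$$y'_{ij}=y_{ij}+\Delta(J_i+J_j)x_{ij}^\top a.$$

At $\beta'=\beta+2\Delta\bar\pi a$, the score is

$$s'_{ij}=s_{ij}+\Delta(J_i+J_j-2\bar\pi)x_{ij}x_{ij}^\top a.$$

It has mean zero at every displacement, and $\|s'_{ij}-s_{ij}\|_p\le C\epsilon_n^{1/p}$.

The field $J$ has range at most $2d$. Its mixing coefficient for sets $A,B$ is at most $2|A|\bar\pi$, and $\bar\pi=o(d^{-\mathfrak d})$. Mixing coefficients are subadditive over independent fields. Since $P$ is interior, $P_n\in\mathcal P$ for large $n$.

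*Step 2: Compare the samples.* Only $O(n)$ seed sites affect the sample. The two sample laws are therefore within $C\epsilon_n$ in total variation, and $(P_n)\in\mathcal N(P)$.

For (i), take $\Delta=\pi_n^{-1/p}$ and $\epsilon_n=\sqrt{\eta_n}$. Then $\theta(P_n)-\theta(P)\sim2|a|^2\sqrt{\eta_n}\,n^{-\kappa}$, which eventually exceeds $\eta_nn^{-\kappa}$. A locally valid interval contains both targets with $P$-probability at least $1-2\alpha-o(1)$.

For (ii), take $\Delta=1$ and $\epsilon_n=1/\log n$. Then $n\{\theta(P_n)-\theta(P)\}\to\infty$. The interval excludes $\theta(P_n)$ with probability tending to one under $P$, and hence under $P_n$. ∎

### A.3 Proof of Theorem 3

Consider any sequence in $\mathcal P$, with population quantities evaluated at $P_n$.

*Step 1: The first branch.* Suppose $\lambda_{\min}(\Sigma_H)\ge1/(2\log n)$. By Lemma 2, the eigenvalues of $V_H$ lie between $1/(C\log n)$ and $C$. The errors in Lemma 3 are polynomially small, so

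$$\frac{\sqrt n\,a^\top(\widetilde\beta-\beta)}{(a^\top\widehat Va)^{1/2}}=\frac1{\sqrt n}\sum_{i\in\Lambda_n}\mu_n^\top m_i+o_p(1),\qquad \mu_n=\frac{\Sigma_H^{-1}D_HV_Ha}{(a^\top V_Ha)^{1/2}}.$$

Here $\mu_n^\top\Sigma_H\mu_n=1$ and $|\mu_n|^2\le2\log n$. Lemma 4 gives a standard normal limit.

*Step 2: The second branch.* Let $\omega_n^2=n^{-1}\sum_i|\gamma_i|^2$. Lemma 3 gives $|\widehat\omega-\omega_n|=O_p(n^{-1/2})$. Also, $n^{-1}\le(\pi_n/n)^{1/2}\le n^{-\kappa}$. Lemmas 3 and 5 therefore imply

$$|\widehat\beta-\beta|\big/\bigl(\pi_n^{1/2}\widehat\omega+n^{-\kappa}\bigr)=O_p(1).$$

The second interval in (5) thus covers with probability tending to one along every sequence.

*Step 3: Combine the branches.* Along a subsequence satisfying the condition of Step 1, the two noncoverage probabilities sum to $\alpha+o(1)$. Along a subsequence violating it, Lemma 3 shows that the second branch is selected with probability tending to one. This proves (i).

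For (ii), Lemma 3 shows that $(\widehat\Sigma,\widehat D)$ is consistent, in operator norm, for its population value at $P_n$. By contiguity, it is also consistent for its value at $P$. Lemma 2 then implies that Step 1 applies, that the first branch is selected with probability tending to one, and that $\widehat V\to^PV_*$. Step 1 holds for every nonzero $a$, so Cramér–Wold gives (ii).

For (iii), $\Sigma_H$ is singular, so the second branch is selected with probability tending to one. Since $\omega_n=0$, we have $\widehat\omega=O_p(n^{-1/2})$, and the radius is $O_p(k_nn^{-\kappa})$. ∎

## Appendix B: Proofs of the Propositions

**Proof of Proposition 1.** Partitioned inversion shows that adding moments increases $V_H^{-1}$. In particular, $V_H^{-1}=V_\gamma^{-1}+R_H^\top S_H^{-1}R_H$. Here $S_H>0$ is the Schur complement of $4\Omega_\gamma$ in $\Sigma_H$, and $R_H$ stacks the differences between the two sides of (3). By Lemma 2, $V_H^{-1}$ is bounded, so $V_*>0$. Equality with $V_\gamma$ holds exactly when every $R_H$ vanishes. ∎

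**Proof of Proposition 2.** In this design, $Q_h=Q=\operatorname{diag}(1,2)$, $\Gamma_h=\sigma^2Q$ and $\Omega_\gamma=\operatorname{diag}(g(0),1)$. Symmetry under $X\mapsto-X$ makes the intercept and slope moments uncorrelated. For the slope, $\gamma_i=X_iW_i$ and $\xi_{ij}=X_iW_j+X_jW_i$.

The slope entry of $V_H$ is the minimum of (2) over slope weights with $\mu_0=1/2$. Shifting individual summands does not change a long-run variance, so $\phi_\mu$ can be replaced by

$$X_0\Bigl\{W_0+\sum_h\mu_h(W_h+W_{-h})\Bigr\}.$$

The translates of this variable are uncorrelated. With $\Psi(\omega)=1+2\sum_h\mu_h\cos(h^\top\omega)$, expression (2) becomes

$$\int\Psi^2g+2\sigma^2\sum_h\mu_h^2=\int\Psi^2(g+\sigma^2)-\sigma^2.$$

As $H$ grows, $\Psi$ ranges over all even trigonometric polynomials with $\int\Psi=1$. Cauchy–Schwarz gives the lower bound (4), and approximating a multiple of $(g+\sigma^2)^{-1}$ attains it in the limit.

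By Jensen's inequality, (4) is below one unless $g\equiv1$. In the last design, $g=1+\cos\omega_1$ and $\int(g+\sigma^2)^{-1}=\{(1+\sigma^2)^2-1\}^{-1/2}$. ∎

## Appendix C: Technical Lemmas

Constants $C$ in this appendix are uniform over $\mathcal P$. Call any coordinate of $\gamma_i$, $s_{ij}$, $\xi_{ij}$, $\zeta_{ij}$ or $x_{ij}x_{ij}^\top$ a *factor*. The first lemma adapts arguments of Yoshihara (1976) and HLS.

**Lemma 1 (Covariance bounds).**

*(i) If $f$ and $g$ are products of at most two factors each, involving node sets $A$ and $B$, then $|\operatorname{Cov}(f,g)|\le C\{1+\operatorname{dist}(A,B)\}^{-\tau}$. Consequently, $\operatorname{Var}(\sum_{k\in F}T^kf)\le C|F|$ for every finite $F$.*

*(ii) $E_\perp s_{ij}=0$ and $\|Q_h-Q\|\le C(1+|h|)^{-\tau}$.*

*(iii) $\sup_{i\ne j}\sum_{k<l}\|E[\xi_{ij}\xi_{kl}^\top]\|\le C$.*

*Proof.* Pair laws converge in total variation to the product law as distance grows. Truncation therefore transfers the moment bounds to $E_\perp$. Every factor thus has a bounded $p$th moment under both actual and independent draws.

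Suppose two laws are within $\epsilon$ in total variation and a function has a bounded $(p/4)$th moment under both. By Hölder's inequality, its two expectations differ by at most $C\epsilon^{1-4/p}$. With Assumption 2, this gives (ii) and the covariance bound in (i) for disjoint sets. For overlapping sets, use Cauchy–Schwarz. The variance bound follows by summing $(1+|k+i-j|)^{-\tau}$ over $k$ and over $i,j\in A$, where $|A|\le4$.

For (iii), let $r$ be the larger of the distances from $k$ and from $l$ to $\{i,j\}$. Say it is attained by $k$, and suppose $r>0$. If $|k-l|\ge r/2$, make $Z_k$ independent of the other nodes. The expectation is then zero because $E_\perp[\xi_{kl}\mid Z_l]=0$. If $|k-l|<r/2$, the two dyads are at least $r/2$ apart, and $E\xi_{kl}=0$. In either case the term is at most $C(1+r)^{-\tau}$. At most $C(1+r)^{2\nu}$ dyads have both endpoints within $r$ of $\{i,j\}$, and $\tau>2\nu$. ∎

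**Lemma 2 (Eigenvalues).** *Uniformly in $H$, $\|\Sigma_H\|+\|D_H\|\le C$ and $\lambda_{\min}(D_H^\top D_H)\ge C_0^{-2}$. Under Assumption 4, $\inf_H\lambda_{\min}(\Sigma_H)>0$.*

*Proof.* Lemma 1(iii) bounds the absolute row sums of the Gram matrix $(\langle\xi_{0h},\xi_{0h'}\rangle)_{h,h'}$, and hence its norm. By (2), $\|\Sigma_H\|\le C$. The claims for $D_H$ follow from Lemma 1(ii) and $D_H^\top D_H\ge Q^2$.

Under Assumption 4, write $\mu=(\mu_0,\mu')$. By (2) and the triangle inequality, $(\mu^\top\Sigma_H\mu)^{1/2}$ is at least $c|\mu'|$ and at least $c|\mu_0|-C|\mu'|$, for some $c>0$ not depending on $H$. These two bounds give the last claim. ∎

**Lemma 3 (Uniform approximations).** *Let $\bar\gamma=n^{-1}\sum_{i\in\Lambda_n}\gamma_i$. There is $c>0$ such that, along every sequence in $\mathcal P$,*

$$\widehat\beta-\beta=2Q^{-1}\bar\gamma+O_p(n^{-1}),\qquad \frac1n\sum_i|\widehat\gamma_i-\gamma_i|^2=O_p(n^{-1}),$$

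$$\|\widehat D-D_H\|+\|\widehat\Sigma-\Sigma_H\|+\Bigl|\sqrt n\,\bar g(\beta)-n^{-1/2}\sum_{i\in\Lambda_n}m_i\Bigr|=O_p(n^{-c}).$$

*Proof.* By Lemma 1(iii) and conditional independence, the sum of $\xi_{ij}+\zeta_{ij}$ over any $N$ distinct dyads has second moment at most $CN$. Thus $\bar g_0(\beta)-2\bar\gamma$ has $L^2$ norm $O(n^{-1})$. Also, $\bar\gamma=O_p(n^{-1/2})$.

Group the terms of the sample Gram matrix by their $O(n)$ displacements. Each group sum has standard deviation $O(\sqrt n)$. With Lemma 1(ii), the normalized Gram matrix is $Q+O_p(n^{-1/2})$. This proves the first claim. The same variance bound gives $\|\widehat D-D_H\|=\widetilde O_p(n^{-1/2})$.

The second claim follows from these bounds and the identity

$$\widehat\gamma_i-\gamma_i=\frac1{n-1}\sum_{j\ne i}\bigl\{\gamma_j+\xi_{ij}+\zeta_{ij}-x_{ij}x_{ij}^\top(\widehat\beta-\beta)\bigr\}.$$

For $|h|\le H$, the set $\Lambda^\circ+h$ omits a fraction $O(Hn^{-1/\nu})$ of $\Lambda_n$. By Lemma 1(i), averages of a centered factor over these two sets differ by $\widetilde O(n^{-1/2-1/(2\nu)})$ in $L^2$. There are $\widetilde O(1)$ coordinates, so the score decomposition gives the expansion of $\bar g(\beta)$.

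Finally, $n^{-1}\sum_i|\widehat m_i-m_i|^2=\widetilde O_p(n^{-1})$, and the kernel weight matrix has norm at most $CL^\nu=Cn^{1/4}$. Replacing $\widehat m_i$ by $m_i$ therefore changes $\widehat\Sigma$ by $\widetilde O_p(n^{-1/4})$. After replacement, each of the $O(L^\nu)$ lag averages has entrywise standard deviation $O(n^{-1/2})$ by Lemma 1(i). The total stochastic error is again $\widetilde O_p(n^{-1/4})$. In the expectation, the weight on lag $k$ differs from one by at most $C|k|/L$, while

$$\|E[m_0m_k^\top]\|\le\widetilde O(1)(1+|k|)^{-\tau}.\tag{16}$$

The bias is therefore $\widetilde O(1/L)$. ∎

**Lemma 4 (Central limit theorem).** *Along any sequence in $\mathcal P$, if $|\mu_n|=\widetilde O(1)$ and $\mu_n^\top\Sigma_H\mu_n=1$, then $n^{-1/2}\sum_{i\in\Lambda_n}\mu_n^\top m_i\Rightarrow N(0,1)$.*

*Proof.* Use cubes of side $q=\lfloor n^{0.3/\nu}\rfloor$, separated by gaps of width $\lfloor n^{0.25/\nu}\rfloor$. The omitted sites form a polynomially small fraction of $\Lambda_n$. By (16), their normalized sum vanishes in $L^2$, and each cube sum has variance $q^\nu\{1+o(1)\}$.

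Different cubes use distinct dyad shocks, and each uses only nodes within $H$ of it. Berbee's (1979) lemma replaces a variable by a copy independent of a given sigma field, with failure probability equal to their mixing coefficient. Applied successively, it makes the cube sums independent with total failure probability $O(n^{2-\mathfrak d/(4\nu)})=o(1)$.

Each cube sum has fourth moment $\widetilde O(q^{4\nu})$. Lyapunov's ratio is therefore $\widetilde O(q^{3\nu}/n)=o(1)$. ∎

**Lemma 5 (Self-normalized node average).** *Along every sequence in $\mathcal P$, $|\bar\gamma|/(\pi_n^{1/2}\omega_n+n^{-\kappa})=O_p(1)$, where $\omega_n^2=n^{-1}\sum_i|\gamma_i|^2$.*

*Proof.* Write $\pi=\pi_n$, so that $n^{-\kappa}=\pi^{1-1/p}$. For a node function with $|f|\le q$, the covariance at lag $k$ is bounded by both $Ef^2$ and $Cq^2(1+|k|)^{-\mathfrak d}$. Splitting the sum at $|k|=n^{1/(\mathfrak d+\nu)}$ gives

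$$\operatorname{Var}\Bigl(n^{-1}\sum_if(Z_i)\Bigr)\le C(\pi Ef^2+\pi^2q^2).\tag{17}$$

Fix $B\ge1$. If $P(\gamma_0\ne0)\le B\pi$, Hölder's inequality gives $E|\bar\gamma|\le C(B\pi)^{1-1/p}$.

Otherwise, by continuity, choose $q>0$ such that $v:=E\min(|\gamma_0|^2,q^2)=B\pi q^2$. Then $P(|\gamma_0|>q)\le B\pi$. Applying (17) to $\min(|\gamma_0|^2,q^2)$ gives $P(\omega_n^2<v/2)\le C/B$.

Split $\gamma_i$ according to whether $|\gamma_i|\le q$, and center both parts. By (17), the average of the bounded parts has second moment at most $C\pi v$. By Hölder's inequality, the average of the other parts has $L^1$ norm at most $C(B\pi)^{1-1/p}$.

In either case, with probability at least $1-C/B$,

$$|\bar\gamma|\le B(2\pi)^{1/2}\omega_n+B^2\pi^{1-1/p}.$$

Since $B$ is arbitrary, the claim follows. ∎

**Lemma 6 (Gaussian fields).** *A centered stationary real Gaussian field with a positive $C^\infty$ spectral density $g$ satisfies Assumption 5.*

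*Proof.* We use the multishift coupling of Wilson (2000). Take $0<\eta<\min g$. Let $Y$ be the moving average of Gaussian white noise whose coefficients are the Fourier coefficients of $(g-\eta)^{1/2}$. These decay faster than any power.

The $N(0,\eta)$ law is a mixture of uniform laws on $(-W/2,W/2)$, and $E[1/W]$ is finite because it equals the normal density at zero. With independent copies $W_i$ of $W$ and independent uniforms $V_i$, put

$$Z_i=W_i\bigl(\lfloor Y_i/W_i+V_i\rfloor-V_i+\tfrac12\bigr).$$

The differences $Z_i-Y_i$ are i.i.d. $N(0,\eta)$ and independent of $Y$, so $Z$ has the required law. Replacing $Y_i$ by the moving average $Y_i^{(r)}$ truncated at radius $r$ changes $Z_i$ with probability at most $E|Y_i-Y_i^{(r)}|\,E[1/W]$. This is $O(r^{-k})$ for every $k$. ∎
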